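# The Price of Myopia in Queueing Problems With Linear Reward & Nonlinear Workload Fairness

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the QLBF model of Wang, Xie and Lui, a server divides its capacity among $K$ queues. It earns a linear reward and pays the variance of the weighted queue lengths plus $\xi$ times their squared norm. Learning is measured against the one-step utility greedy policy, whose own quality has only been tested by simulation. We ask how much this benchmark can lose against the best schedule in hindsight. For fixed priority weights and $\zeta=K\xi$, we prove that its worst-case competitive ratio is exactly $4+4/\zeta$. The upper bound holds slot by slot, at every load and for every arrival sequence, and it extends to the learning algorithm QLBF-UCB. We then show that water-filling, which ignores the variance term, controls the same penalty better: its ratio is at most $4+1/(\zeta+\zeta^2)$. We also find the optimal ratio of all randomized online policies for equal weights. Water-filling attains it, and stays within an additive $1/3$ of it for arbitrary weights.**

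***Index Terms*—Competitive analysis, fairness, greedy policies, queueing problems.**

## I. Introduction

A server shared by several flows should earn reward while keeping their backlogs comparable. Wang, Xie and Lui [1] formalize this task in the QLBF model (queueing linear bandits with nonlinear fairness). Because the optimal policy is hard to find, they take the policy that maximizes the current slot's utility as the target of learning. They give a regret bound of $O(\sqrt T\log T)$ against this target for their algorithm QLBF-UCB.

The allocation that is fairest now, however, can be unfair forever after. Consider two symmetric queues of length 1 and a server of capacity 1. After the first allocation, the first queue receives two units of work, and it receives one unit in every later slot. The second queue receives nothing. Table I compares two schedules, both of which serve the first queue from slot 2 on.

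TABLE I. A Lasting Effect of One Greedy Decision

| | First allocation | Lengths at the end of every slot | Variance |
|---|---|---|---|
| Utility greedy | $(1/2,\,1/2)$ | $(5/2,\,1/2)$ | $1$ |
| Hindsight | $(1,\,0)$ | $(2,\,1)$ | $1/4$ |

Both schedules earn the same reward, and the first has zero regret in the sense of [1]. That regret compares actions at the learner's own queue state, so it does not register that the state is bad. With many queues and widely different priorities, such errors might compound without limit. This raises our question: *how unfair can the utility greedy policy be, and can another policy do better?*

The answer is governed by $\zeta=K\xi$, where $\xi$ is the coefficient of the regularizer in the fairness metric. Define

$$
\rho_G=4+\frac4\zeta,\qquad \rho_W=4+\frac1{\zeta(1+\zeta)},\qquad \rho^*=2+q^*+\frac1{q^*},\tag{1}
$$

where $q^*=\min\{1,(\sqrt{1+4\zeta}-1)/2\}$. We prove the following.

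- The utility greedy policy has competitive ratio at most $\rho_G$ for all fixed weights, and no smaller function of $\zeta$ is valid. QLBF-UCB obeys the same upper bound, up to a logarithmic additive term.
- Water-filling has ratio at most $\rho_W$ for all fixed weights, and at most $\rho^*$ for equal weights.
- No randomized online policy beats $\rho^*$ as $K$ grows with $\zeta$ fixed.
- Under the i.i.d. arrivals of [1], the worst-case ratio of the greedy policy to the optimal policy is still $\Theta(1+1/\zeta)$.

TABLE II. The Three Ratios

| $\zeta$ | Utility greedy, $\rho_G$ | Water-filling, $\rho_W$ | Online lower bound, $\rho^*$ |
|---|---|---|---|
| 0.1 | 44 | 13.09 | 13.01 |
| 0.5 | 12 | 5.33 | 5.10 |
| 2 | 6 | 4.17 | 4 |

Thus optimizing the variance in each slot worsens the worst-case guarantee, by a factor that tends to 4 as $\zeta\to0$.

Section II reviews related work and Section III states the problem. Section IV describes the policies, Section V states the bounds, and Section VI gives applications. The proofs are in Section VII, and Section VIII concludes.

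## II. Related Works

Competitive analysis of one server with many queues has concentrated on the longest queue. Bar-Noy et al. [2] and Fleischer and Koga [3] showed that the optimal ratio for that objective is $\Theta(\log K)$; see also the work on cup games [4]. Our lower bound for general policies uses the shrinking sets of queues that are standard in this literature. Our objective is not monotone in the queue lengths, and its ratios are bounded in terms of $\zeta$ alone.

Quadratic objectives are well studied in online load balancing [5]. Borst and Kashaev [6] showed that 4 is the optimal ratio for fractional load balancing in the squared 2-norm. Banerjee, Deo-Campo Vuong and Kleinberg [7], [8] proved that water-filling is minimax optimal for online fractional allocation under a broad class of equity objectives. These are the closest analogues of our water-filling results, and the constant 4 reappears in (1) as $\zeta\to\infty$. In those models loads only increase. Our queues fill and drain, a schedule may idle, and the greedy policy couples all queues through their weighted mean.

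In stochastic scheduling, rules that follow the gradient of a separable convex cost are asymptotically optimal in heavy traffic [9], [10]. Ross and Bambos [11] proved throughput optimality for quadratic forms with nonpositive off-diagonal entries, a class that contains the QLBF penalty. Chan et al. [12] studied fair backlog growth in overload. Liu et al. [13] obtained finite-time minimax bounds for a one-step Lyapunov policy over classes of arrival laws. Our comparison instead holds on each input and in each slot.

Our main proof integrates a family of level inequalities, as in the proof of Doob's $L^2$ inequality [14]. The new step is a monotone family of barriers that makes this possible when the cost is not separable. The power-law profiles in Section VII-F are the classical near-extremals of Hardy's inequality [15].

## III. Model and Problem Formulation

### A. Queueing Model

We use the model of [1] with weights that do not change over time. There are $K$ queues and a server of capacity $c>0$. An *input* consists of an initial backlog $L_0\in\mathbb R_+^K$ and arrivals $\Lambda_t\in[0,b]^K$. In slot $t$ the server chooses

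$$A_t\in\mathcal A_t=\{A:0\le A\le L_{t-1},\ \|A\|_1\le c\}.$$

The backlog after service is $X_t=L_{t-1}-A_t$, and $L_t=X_t+\Lambda_t$.

An *online policy* chooses $A_t$ before seeing $\Lambda_t$. A *schedule* is any feasible sequence of allocations, and may depend on the whole input. Primes mark a comparison schedule on the same input. Vector inequalities, maxima, minima and the product $\circ$ are entrywise. We write $\|\cdot\|$ for the Euclidean norm, $e_k$ for a unit vector, and $\bar y$ for the average entry of $y$.

### B. Fairness and Utility Function

Fix weights $w>0$, rewards $\mu\ge0$, and $s,\xi>0$. With $V(y)=\frac1K\sum_k(y_k-\bar y)^2$, the penalty and utility are

$$\Phi(L)=V(w\circ L)+\xi\|w\circ L\|^2,\qquad u_t(A)=\mu^TA-s\,\mathbb E_{\Lambda\sim\mathcal D}\Phi(L_{t-1}-A+\Lambda).$$

Here $\mathcal D$ is a law on $[0,b]^K$ with mean $m$. In the *i.i.d. model* the arrivals are independent draws from $\mathcal D$. On a general input, $\mathcal D$ is the server's fixed nominal law.

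Put

$$x_k=\frac1{w_k},\quad \varepsilon=\frac{\zeta}{1+\zeta},\quad \kappa=\frac\xi\varepsilon,\quad N=\frac{\mathbf 1\mathbf 1^T}{K(1+\zeta)},\quad Q=I-N,\quad \Psi(y)=y^TQy.$$

The matrix $Q$ has eigenvalue $\varepsilon$ on $\mathbf 1$ and eigenvalue 1 on its orthogonal complement. Hence $Q^{-1}=I+\mathbf 1\mathbf 1^T/(\zeta K)$, and

$$\Phi(L)=\kappa\Psi(w\circ L),\qquad \Psi(y)=K\big(V(y)+\varepsilon\bar y^2\big),\qquad \varepsilon\|y\|^2\le\Psi(y)\le\|y\|^2.\tag{2}$$

### C. Competitive Ratio

The rewards telescope, so the realized total utility is

$$\sum_{t=1}^T\big(\mu^TA_t-s\Phi(L_t)\big)=\mu^T\Big(L_0+\sum_{t=1}^T\Lambda_t\Big)-\mathrm{Loss}_T,\qquad \mathrm{Loss}_T=\mu^TL_T+s\sum_{t=1}^T\Phi(L_t).$$

Maximizing utility is therefore the same as minimizing the loss. The *competitive ratio* of a policy is the infimum of all $\rho$ for which some constant $B$ satisfies

$$\mathbb E\,\mathrm{Loss}_T\le\rho\,\mathrm{Loss}_T'+BT$$

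for all horizons, inputs and schedules. The expectation is over the policy's randomness. The term $BT$ discounts effects of bounded queue lengths, and allowing it strengthens our lower bounds.

For each $\delta>0$ there is $C_\delta$ with $0\le\mu^TL\le\delta\Phi(L)+C_\delta$ for all $L\ge0$. So deleting the terminal term $\mu^TL_T$ does not change the ratio.

*Remark.* A guarantee independent of the weights requires them to be fixed. Start two queues of weight 1 at length $M$, and feed each $c/2$ per slot for $2M/c$ slots. Then feed a randomly chosen queue $c$ per slot forever, and lower the other's weight to $\delta$. Any online policy pays at least $\xi M^2$ per slot in expectation. A schedule that serves only the chosen queue pays $O(\delta^2M^2+c^2)$.

## IV. Algorithm Design

### A. The Utility Greedy Policy and Its Perturbations

The utility greedy policy maximizes $u_t$ over $\mathcal A_t$. Let

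$$\nu=\frac{Q^{-1}(x\circ\mu)}{2s\kappa},\qquad \phi_G=w\circ m+\nu .$$

Both vectors are nonnegative. Completing the square gives

$$\Phi(X+m)+\mu^T(X+m)/s=\kappa\Psi(w\circ X+\phi_G)-\kappa\Psi(\nu).\tag{3}$$

Since $\mathbb E\Phi(X+\Lambda)=\Phi(X+m)+\mathbb E\Phi(\Lambda-m)$, the greedy allocation is the unique minimizer of $\Psi(w\circ X_t+\phi_G)$.

To cover learning algorithms, we call $A_t$ *$\Gamma$-greedy* if

$$u_t(A)-u_t(A_t)\le\Gamma\|A-A_t\|\quad\text{for all }A\in\mathcal A_t.$$

Any maximizer of $u_t$ plus a $\Gamma$-Lipschitz function is $\Gamma$-greedy.

### B. Water-Filling

Write $y=w\circ X_t+\phi_G$. The greedy policy ranks the queues by $w_k\big(y_k-\bar y/(1+\zeta)\big)$. It therefore lets even a very urgent queue rise to a fixed fraction of the mean. This raises the mean, which lets other queues rise further.

Dropping the variance term removes this feedback. What remains is the classical water-filling rule, which minimizes $\|w\circ X_t\|$ and is a divisible version of the rules in [9], [10]. It uses none of $\mu,\mathcal D,s,\xi$.

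**Algorithm 1:** Water-Filling. In each slot $t$:

1. Find the least $\theta\ge0$ with $\sum_k(L_{k,t-1}-\theta/w_k^2)^+\le c$.
2. Allocate $A_{k,t}=(L_{k,t-1}-\theta/w_k^2)^+$ to each queue $k$.

## V. Competitive Analysis

### A. Upper Bounds

All our upper bounds follow from one deterministic inequality, which holds for a wider class of penalties.

***Proposition 1:*** Let $N$ be any symmetric matrix with nonnegative entries such that $Q=I-N$ is positive definite, and let $\Psi(y)=y^TQy$. Fix vectors $\phi,h\ge0$. Suppose that in each slot $l\le t$ the allocation minimizes

$$\tfrac12\Psi(y)-\langle f_l,y\rangle,\qquad y=w\circ(L_{l-1}-A)+\phi,$$

over $A\in\mathcal A_l$, for some vector $f_l$ with $0\le f_l\le Qh$. Then every schedule on the same input satisfies

$$\Psi(w\circ X_t+\phi)\le2\|\phi\|^2+4\|w\circ X_t'+h\|^2.\tag{4}$$

If $N=0$ and $\phi=h=0$, then also

$$\|w\circ(X_t-X_t')\|\le\|w\circ X_t'\|.\tag{5}$$

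We first apply it in the setting of [1]. No stability condition is needed.

***Theorem 1:*** In the i.i.d. model, the utility greedy policy satisfies, for every schedule and every $t\ge1$,

$$\mathbb E\big[\Phi(L_t)+\mu^TL_t/s\big]\le\rho_G\,\mathbb E\Phi(L_t')+B_0,\qquad B_0=\frac{\|x\circ\mu\|^2}{s^2\xi\varepsilon}.$$

Consequently $\mathbb E\,\mathrm{Loss}_T\le\rho_G\,\mathbb E\,\mathrm{Loss}'_T+sB_0T$.

The term $B_0$ does not depend on the arrivals or the capacity, and it vanishes when $\mu=0$. The next theorem drops the i.i.d. assumption and allows perturbed decisions.

***Theorem 2:*** There is a constant $C=C(K,w,\xi,s,\mu,b)$ with the following property. On any input, if $A_1,\dots,A_t$ are $\Gamma$-greedy, then every schedule satisfies

$$\sqrt{\Phi(L_t)}\le\sqrt{\rho_G\,\Phi(L_t')}+C(1+\Gamma).$$

In particular, the utility greedy policy has competitive ratio at most $\rho_G$.

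***Corollary 3:*** Run QLBF-UCB with confidence parameter $\delta$, under the assumptions of [1] and with fixed weights. With probability at least $1-\delta$, simultaneously for all $t$ and all schedules,

$$\sqrt{\Phi(L_t)}\le\sqrt{\rho_G\,\Phi(L_t')}+O\big(\sqrt{\log(2t/\delta)}\big).$$

The hidden constant depends only on the parameters of the model and the algorithm.

Corollary 3 bounds the queue lengths that QLBF-UCB produces, which the regret bound of [1] does not address. Water-filling has a smaller factor and no additive term.

***Theorem 4:*** On any input, water-filling satisfies $\Phi(L_t)\le\rho_W\Phi(L_t')$ for every schedule and every $t$. If all weights are equal, $\rho_W$ can be replaced by $\rho^*$. Moreover, $\rho_W\le\rho^*+1/3$.

### B. Lower Bounds

Fix $\zeta>0$ and $\delta>0$, and let $\xi=\zeta/K$. Theorems 5 and 6 assume $b\ge2c$ and hold for all $\mu$, $s$ and $\mathcal D$.

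***Theorem 5:*** For all large $K$, there are weights for which the utility greedy policy has competitive ratio at least $\rho_G-\delta$.

Since $\rho_G-\rho_W>3/\zeta$, water-filling has a strictly better ratio on these same systems when $\delta$ is small.

***Theorem 6:*** For all large $K$ and equal weights, every randomized online policy has competitive ratio at least $\rho^*-\delta$.

The inputs in Theorems 5 and 6 change over time. The order $1+1/\zeta$ is necessary for the greedy policy even when they do not.

***Theorem 7:*** There is an instance of the i.i.d. model, with constant arrivals and $\mu=0$, in which the greedy loss exceeds $\rho_W/4-\delta$ times the loss of an online policy for all large $T$.

As $\rho_W/4\ge\rho_G/16$, Theorems 1 and 7 determine the worst case in the i.i.d. model within a factor of 16.

## VI. Applications

*Choosing the Regularizer:* In [1], $\xi$ serves to prefer short queues among equally balanced ones. Our bounds show that it also determines whether an online server can compete with hindsight. Taking $\xi\ge1/K$ gives ratio at most 8 for the greedy policy and at most $4.5$ for water-filling, for any number of queues and any priorities.

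*Fairness Among Similar Flows:* An operator may wish to compare only flows in the same network slice, or only neighboring edge devices. This gives a penalty $\sum_{i<j}g_{ij}(y_i-y_j)^2+\xi\|y\|^2$ with symmetric $g_{ij}\ge0$. Let $\Delta=\max_i\sum_{j\ne i}g_{ij}$. The penalty equals $(\Delta+\xi)\,y^T(I-N)y$ for a matrix $N$ with nonnegative entries, and $I-N\succeq\frac{\xi}{\Delta+\xi}I$. By (4) with $\phi=h=0$, greedily minimizing this penalty of $w\circ X_t$ keeps it within a factor $4(1+\Delta/\xi)$ of every schedule's, in every slot.

## VII. Proofs of Lemmas and Theorems

### A. Proof of Proposition 1

Write $y_l=w\circ X_l+\phi$, $y=y_t$ and $z=w\circ X'_t+h$. The constraints are linear, so the KKT conditions give a capacity price $\theta_l\ge0$ in each slot. If $\theta_l>0$, the whole capacity is used. Also, $(Qy_l-f_l)_k\ge\theta_lx_k$ if $A_{k,l}>0$, and $(Qy_l-f_l)_k\le\theta_lx_k$ if $X_{k,l}>0$. Since $0\le f_l\le Qh$,

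$$A_{k,l}>0\ \Longrightarrow\ y_{k,l}\ge\theta_lx_k+(Ny_l)_k,\tag{6}$$

$$X_{k,l}>0\ \Longrightarrow\ (y_l-h)_k\le\theta_lx_k+\big(N(y_l-h)\big)_k.\tag{7}$$

Set $X_0=X'_0=0$, $\Lambda_0=L_0$ and $\theta_0=0$. Then $X_l=X_{l-1}+\Lambda_{l-1}-A_l$ for all $l\ge1$.

For $\theta\ge0$, let $\tau(\theta)$ be the last $l\in\{0,\dots,t\}$ with $\theta_l\le\theta$. Call $v$ a *$\theta$-subsolution* if

$$\phi\le v\le\max\{\phi,\ \theta x+Nv\}.$$

The right side is monotone in $v$. Hence the entrywise supremum of a nonempty bounded family of $\theta$-subsolutions is a $\theta$-subsolution.

***Lemma 1:*** Let $\tau=\tau(\theta)$ and $v=\max\{\phi,y_\tau-h\}$. Then $v$ is a $\theta$-subsolution, and $y_l\ge v$ for $\tau\le l\le t$.

*Proof:* If $v_k>\phi_k$, then $X_{k,\tau}>0$, so $\tau\ge1$. By (7) and $y_\tau-h\le v$, we get $v_k\le\theta x_k+(Nv)_k$. Thus $v$ is a $\theta$-subsolution.

Clearly $y_\tau\ge v$. Suppose $y_{l-1}\ge v$ for some $l\in(\tau,t]$, and put $d=(v-y_l)^+$. If $d_k>0$, then $y_{k,l}<y_{k,l-1}$, so queue $k$ is served in slot $l$. Also $v_k>y_{k,l}\ge\phi_k$. Subtracting (6) from the subsolution inequality and using $\theta_l>\theta$ gives

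$$d_k\le\big(N(v-y_l)\big)_k\le(Nd)_k.$$

Therefore $d^TQd\le0$, which forces $d=0$. The claim follows by induction. ∎

Let $v(\theta)$ be the largest $\theta$-subsolution that lies below $y_l$ for all $l\in[\tau(\theta),t]$. As $\theta$ grows, this time window shrinks and the class of subsolutions expands. So $v(\theta)$ is nondecreasing. Define

$$\ell(\theta)=\theta x+Nv(\theta),\qquad \hat y(\theta)=\min\{y,\max\{\phi,\ell(\theta)\}\},\qquad S(\theta)=\{k:y_k>\ell_k(\theta)\}.$$

The vector $\hat y(\theta)$ is nondecreasing, lies between $\phi$ and $y$, and equals $y$ for large $\theta$. Lemma 1 and the definitions give

$$y_{\tau(\theta)}-h\le v(\theta)\le\hat y(\theta).\tag{8}$$

***Lemma 2:*** For every $\theta\ge0$, we have $\langle x,y-\hat y(\theta)\rangle\le\sum_{k\in S(\theta)}x_kz_k$.

*Proof:* Write $\tau=\tau(\theta)$ and $S=S(\theta)$. Suppose queue $k$ is served during $(\tau,t]$, and let $l$ be the last such slot. By (6),

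$$y_k\ge y_{k,l}\ge\theta_lx_k+(Ny_l)_k>\ell_k(\theta),$$

so $k\in S$. All prices in $(\tau,t]$ are positive. Hence the policy gives its whole capacity to $S$ in each of these slots, and no schedule gives more. It follows that

$$\sum_{k\in S}(X_{k,t}-X_{k,\tau})\le\sum_{k\in S}(X'_{k,t}-X'_{k,\tau})\le\sum_{k\in S}X'_{k,t}.$$

Equivalently, $\sum_{k\in S}x_k(y_k-y_{k,\tau}+h_k)\le\sum_{k\in S}x_kz_k$. Now apply (8), and note that $\hat y_k(\theta)=y_k$ for $k\notin S$. ∎

We next integrate over $\theta$. The set $\{\theta:k\in S(\theta)\}$ is empty or a bounded interval starting at 0. Let $\vartheta_k$ be its length, and put $a_k=x_k\vartheta_k$. Lemma 2 yields

$$J:=\int_0^\infty\langle x,y-\hat y(\theta)\rangle\,d\theta\le\langle a,z\rangle.\tag{9}$$

***Lemma 3:*** Both $\|a\|^2$ and $\Psi(y)$ are at most $\|\phi\|^2+2J$.

*Proof:* For $\theta<\theta'<\vartheta_k$, the monotonicity of $v$ gives

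$$y_k-\ell_k(\theta)>\ell_k(\theta')-\ell_k(\theta)\ge x_k(\theta'-\theta).$$

Letting $\theta'\uparrow\vartheta_k$ gives $y_k-\ell_k(\theta)\ge a_k-\theta x_k$. Since $\ell_k(\theta)\ge\theta x_k$, we also have $\hat y_k(\theta)\le\ell_k(\theta)+(\phi_k-\theta x_k)^+$. Therefore

$$x_k\int_0^{\infty}\big(y_k-\hat y_k(\theta)\big)d\theta\ge x_k\int_0^{\vartheta_k}\big[a_k-\theta x_k-(\phi_k-\theta x_k)^+\big]d\theta\ge\frac{a_k^2-\phi_k^2}{2}.$$

Summing over $k$ proves the first bound.

For the second, fix $\delta>0$. Put $p^{(-1)}=\phi$ and $p^{(j)}=\hat y(j\delta)$ for $j\ge0$. This sequence is nondecreasing and eventually equals $y$. If $p^{(j)}_k>p^{(j-1)}_k$, then $p^{(j)}_k>\phi_k$, and (8) gives

$$p^{(j)}_k\le\ell_k(j\delta)\le j\delta x_k+(Np^{(j)})_k.$$

By convexity,

$$\Psi(p^{(j)})-\Psi(p^{(j-1)})\le2\langle Qp^{(j)},p^{(j)}-p^{(j-1)}\rangle\le2j\delta\,\langle x,p^{(j)}-p^{(j-1)}\rangle.$$

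Summation by parts gives $\Psi(y)-\Psi(\phi)\le2\delta\sum_{j\ge0}\langle x,y-\hat y(j\delta)\rangle$. The right side tends to $2J$ as $\delta\to0$, because the integrand in (9) is monotone with bounded support. Finally, $\Psi(\phi)\le\|\phi\|^2$ because $\phi^TN\phi\ge0$. ∎

Let $M=\|\phi\|^2+2J$. By (9) and Lemma 3,

$$M\le\|\phi\|^2+2\sqrt M\,\|z\|\le\|\phi\|^2+\tfrac12M+2\|z\|^2.$$

Hence $\Psi(y)\le M\le2\|\phi\|^2+4\|z\|^2$, which is (4).

If $N=0$ and $\phi=h=0$, then $\ell(\theta)=\theta x$ and $a=y$. So $\|y\|^2\le2J\le2\langle y,z\rangle$, which is (5). ∎

### B. Proof of Theorem 1

Apply Proposition 1 with $\phi=\phi_G$ and $h=f_l=0$. Since $\|\phi_G\|^2\le2\|w\circ m\|^2+2\|\nu\|^2$,

$$\Psi(w\circ X_t+\phi_G)\le4\big(\|w\circ X'_t\|^2+\|w\circ m\|^2+\|\nu\|^2\big).$$

The greedy backlog $X_t$ is independent of $\Lambda_t$. By (2) and (3),

$$
\begin{aligned}
\mathbb E\big[\Phi(L_t)+\mu^TL_t/s\big]&\le\kappa\,\mathbb E\Psi(w\circ X_t+\phi_G)+\kappa\,\mathbb E\|w\circ(\Lambda_t-m)\|^2\\
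&\le4\kappa\,\mathbb E\big[\|w\circ X'_t\|^2+\|w\circ\Lambda_t\|^2\big]+4\kappa\|\nu\|^2.
\end{aligned}
$$

Both $X'_t$ and $\Lambda_t$ are nonnegative. So the last bracket is at most $\|w\circ L'_t\|^2\le\Phi(L'_t)/(\kappa\varepsilon)$ on every path, even if the schedule depends on future arrivals. Now use $4/\varepsilon=\rho_G$ and $\|\nu\|\le\|x\circ\mu\|/(2s\xi)$. The bound on the loss follows by summing over $t$, since $\mu^TL_t\ge0$. ∎

### C. Proofs of Theorem 2 and Corollary 3

A $\Gamma$-greedy allocation $A_l$ maximizes the concave function $u_l(A)-\Gamma\|A-A_l\|$ over $\mathcal A_l$. By the sum rule for subdifferentials, it also maximizes $u_l(A)+g_l^TA$ for some $g_l$ with $\|g_l\|\le\Gamma$. Thus $X_l$ minimizes

$$\tfrac12\Psi(w\circ X)+\langle p_l,w\circ X\rangle,\qquad p_l=Q(w\circ m)+\frac{x\circ(\mu+g_l)}{2s\kappa}.$$

We have $\|p_l\|_\infty\le\alpha:=C_1(1+\Gamma)$, where $C_1$ depends only on the parameters listed in the theorem. Put

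$$\phi=(\alpha/\varepsilon)\mathbf 1,\qquad h=2\phi,\qquad f_l=\alpha\mathbf 1-p_l.$$

Then $Q\phi-f_l=p_l$ and $0\le f_l\le Qh$, so Proposition 1 applies. It gives

$$\sqrt{\Psi(w\circ X_t+\phi)}\le2\|w\circ X'_t\|+6\|\phi\|.$$

Since $\sqrt\Psi$ is a norm bounded by $\|\cdot\|$, and $0\le X'_t\le L'_t$,

$$\sqrt{\Psi(w\circ L_t)}\le2\|w\circ L'_t\|+7\|\phi\|+b\|w\|.$$

Multiplying by $\sqrt\kappa$ and using (2) proves the displayed bound of Theorem 2. The ratio follows from $(p+q)^2\le(1+\delta)p^2+(1+1/\delta)q^2$ for every $\delta>0$. ∎

For Corollary 3, recall from [1, Eqs. (6), (9), (12)] that QLBF-UCB maximizes

$$A^T\hat\mu_{t-1}+\sqrt{\beta_t}\,\|A\|_{W_{t-1}^{-1}}-s\,\mathrm{LCB}^{\mathrm{fair}}_t(A).$$

Here $\hat\mu_{t-1}$ is the ridge estimate with parameter $\lambda$, $W_{t-1}\succeq\lambda I$ is its design matrix, and $\beta_t=O(\log(2t/\delta))$. By [16, Theorem 2], with probability at least $1-\delta$ we have $\|\hat\mu_{t-1}-\mu\|_{W_{t-1}}\le\sqrt{\beta_t}$ for all $t$. On this event, the first two terms differ from $\mu^TA$ by a $2\sqrt{\beta_t/\lambda}$-Lipschitz function.

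The second derivatives of $\Phi$ are constant. So, up to a term independent of $A$, formula (9) of [1] reads

$$\mathrm{LCB}^{\mathrm{fair}}_t(A)=\Phi(L_{t-1}-A+b\mathbf 1)-\sum_k\int_0^b\max\big\{\hat L^{(k)}(r)D_k(r,A),\ \hat U^{(k)}(r)D_k(r,A)\big\}\,dr.$$

The confidence bands $\hat L^{(k)}\le\hat U^{(k)}$ take values in $[0,1]$, and

$$D_k(r,A)=\partial_k\Phi\big(L_{t-1}-A+b\mathbf 1-(b-r)e_k\big)$$

is affine in $A$ with a fixed slope. Each integral is therefore $O(1)$-Lipschitz in $A$. The first term differs from $\mathbb E\Phi(L_{t-1}-A+\Lambda)$ by an affine function of bounded slope.

Hence $A_1,\dots,A_t$ are $\Gamma$-greedy with $\Gamma=O(\sqrt{\log(2t/\delta)})$, and Theorem 2 applies. ∎

### D. Proof of Theorem 4

Water-filling satisfies the hypothesis of Proposition 1 with $N=0$ and $\phi=h=0$. Below, $Q$ and $\Psi$ are again those of Section III. Put $y=w\circ L_t$ and $o=w\circ L'_t$. Since $L_t-L'_t=X_t-X'_t$ and $0\le X'_t\le L'_t$, (5) gives

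$$\|y-o\|\le\|o\|,\qquad\text{that is,}\qquad\|y\|^2\le2\langle y,o\rangle.\tag{10}$$

We may assume that $y$ and $o$ are nonzero. Note that $Q+\varepsilon Q^{-1}=(1+\varepsilon)I$. The AM–GM inequality (as in Kantorovich's inequality), (10) and Cauchy–Schwarz give

$$2\sqrt{\varepsilon\,\Psi(y)\,y^TQ^{-1}y}\le(1+\varepsilon)\|y\|^2\le2(1+\varepsilon)\sqrt{\Psi(o)\,y^TQ^{-1}y}.$$

Thus $\Psi(y)/\Psi(o)\le(1+\varepsilon)^2/\varepsilon=\rho_W$.

Now let the weights be equal. Water-filling never idles while work remains, so by induction its total backlog is the least possible. Hence $0\le\bar y\le\bar o$. Put $R^2=\|o\|^2/K$, and write $V(o)=q^2R^2$ and $\bar o^2=(1-q^2)R^2$ with $q\in[0,1]$. By (10),

$$\sqrt{V(y)}\le\sqrt{V(o)}+\sqrt{V(y-o)}\le(1+q)R.$$

Then (2) gives

$$\frac{\Psi(y)}{\Psi(o)}\le F(q):=\frac{(1+q)^2+\varepsilon(1-q^2)}{q^2+\varepsilon(1-q^2)}=1+\frac{(1+\zeta)(1+2q)}{\zeta+q^2}.\tag{11}$$

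The derivative of $F$ has the sign of $\zeta-q-q^2$. So its maximum on $[0,1]$ is $F(q^*)=\rho^*$.

Finally, if $\zeta\ge2$, then $\rho_W-\rho^*\le1/6$. Otherwise $\zeta=q+q^2$ with $q=q^*$, and

$$\rho_W-\rho^*=\frac{q+q^2}{1+q+q^2}-\frac{q^2}{1+q}\le\frac q{1+q+q^2}\le\frac13.\qquad∎$$

### E. Proof of Theorem 5

Fix $r\in(0,1)$ and take $w_j=r^{-j}$, so that $x_j=r^j$. Let $\sigma_i=\sum_{j\ge i}x_j$. For $1\le i\le K$, define

$$v^{(i)}_j=\begin{cases}0,&j<i,\\[2pt] p_i\Big(x_j+\dfrac{\sigma_i}{\zeta K+i-1}\Big),&j\ge i,\end{cases}$$

where $p_i>0$ is chosen so that $\langle x,v^{(i)}\rangle=x_i$. Every entry of $Nv^{(i)}$ equals $p_i\sigma_i/(\zeta K+i-1)$. Hence

$$(Qv^{(i)})_j=p_ix_j\quad(j\ge i),\qquad (Qv^{(i)})_j\le0\quad(j<i).\tag{12}$$

The normalization reads $p_i\big(\sum_{j\ge i}x_j^2+\sigma_i^2/(\zeta K+i-1)\big)=x_i$. Summing the geometric series gives

$$p_ix_i\ge\gamma:=\Big(\frac1{1-r^2}+\frac1{\zeta K(1-r)^2}\Big)^{-1}.\tag{13}$$

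*The input.* Choose $\theta^0>0$ so large that $y^0=\theta^0Q^{-1}x\ge\phi_G$. Put $X^0=x\circ(y^0-\phi_G)$ and $L_0=X^0+ce_1$. There are phases $i=1,\dots,K$ of $n$ slots each. In every slot of phase $i$, the arrival is

$$ce_i+c\,x\circ v^{(i)}.$$

Its entries are at most $2c$, because $\|x\circ v^{(i)}\|_1=x_i\le1$. After the last phase, the arrival is $ce_K$ forever.

*The greedy policy.* We claim that it serves $ce_1$ in slot 1, serves $ce_i$ after each arrival of phase $i$, and serves $ce_K$ afterwards. Assume this for the earlier slots. The proposed allocation $ce_i$ is feasible, and it produces

$$y=w\circ X_t+\phi_G=y^0+c\sum_{l\le i}n_lv^{(l)}$$

with integers $n_l\ge0$. Put $\theta=\theta^0+c\sum_{l\le i}n_lp_l>0$. By (12), $Qy\le\theta x$, with equality in coordinate $i$. The whole capacity is used, so the KKT conditions hold. Strict convexity proves the claim.

After the phases, the greedy state is therefore constant, with $w\circ L_t=nc\,v+O(1)$ and $v=\sum_iv^{(i)}$. Here $O(1)$ does not depend on $n$.

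*The comparison schedule.* It serves $ce_1$ in slot 1. After each arrival of phase $i$, it serves $c\,x\circ v^{(i)}+c(1-x_i)e_i$. This uses capacity $c$ and leaves only $cx_ie_i$ of that arrival. Afterwards it serves $ce_K$. Its final state is $w\circ L'_t=nc\mathbf 1+O(1)$.

Letting $T\to\infty$ and then $n\to\infty$ shows that the ratio is at least $\Psi(v)/\Psi(\mathbf 1)$. For $l\le i$, (12) and (13) give

$$\langle v^{(i)},Qv^{(l)}\rangle=p_lx_i\ge\gamma r^{i-l}.$$

Since $\Psi(\mathbf 1)=\varepsilon K$,

$$\frac{\Psi(v)}{\Psi(\mathbf 1)}\ge\frac{\gamma}{\varepsilon K}\sum_{i,l=1}^Kr^{|i-l|}\ \xrightarrow[K\to\infty]{}\ \frac{1-r^2}{\varepsilon}\cdot\frac{1+r}{1-r}=\frac{(1+r)^2}{\varepsilon}.$$

Choosing $r$ close to 1 completes the proof. ∎

### F. Proof of Theorem 6

We may take $w=\mathbf 1$. Fix $p\in[0,1/2)$ and put $o_j=j^{-p}/K$. Let $\pi$ be a uniformly random permutation of the queues, and let $S_j=\{\pi(1),\dots,\pi(j)\}$.

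Start from $L_0=0$ and run phases $j=K,K-1,\dots,1$ of $n$ slots each. In phase $j$, every queue in $S_j$ receives $c(1+o_j)/j$ per slot. Afterwards queue $\pi(1)$ receives $c$ per slot forever.

A schedule that knows $\pi$ clears each arrival of phase $j$ in the next slot, except for $co_j$ units in queue $\pi(j)$. This is feasible because $o_j\le1/j$. Afterwards it serves $\pi(1)$. Its final state is a permutation of $nc\,o+ce_1$.

Fix an online policy and a slot $t>Kn$, and put $y_j=\mathbb E L_{\pi(j),t}/(nc)$. Given the history at the end of phase $j$, the order of $\pi$ within $S_j$ is uniform. So $\pi(1),\dots,\pi(j)$ have a common expected length at that time, say $ncZ_j$.

For $j\ge2$, queue $\pi(j)$ receives no further work. The later arrivals to $S_{j-1}$ exceed the available capacity by $nc\sum_{i<j}o_i$. Therefore

$$y_j\le Z_j,\qquad\sum_{i<j}y_i\ge(j-1)Z_j+\sum_{i<j}o_i.$$

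Write $\bar y_j$ and $\bar o_j$ for the averages of the first $j$ entries. We obtain $\bar y_{j-1}-y_j\ge\bar o_{j-1}\ge0$. Counting the total work also gives $\bar y\ge\bar o$.

Appending a $j$th observation increases the sum of squared deviations by $\frac{j-1}j(y_j-\bar y_{j-1})^2$. Hence

$$V(y)=\frac1K\sum_{j=2}^K\frac{j-1}{j}(\bar y_{j-1}-y_j)^2\ge U:=\frac1K\sum_{j=1}^{K-1}\frac j{j+1}\bar o_j^2.$$

By symmetry and Jensen's inequality, $\mathbb E\Psi(L_t)\ge(nc)^2\Psi(y)$. Average the competitive inequality over $\pi$, and let $T\to\infty$ and then $n\to\infty$. The ratio is at least

$$\frac{U+\varepsilon\bar o^2}{V(o)+\varepsilon\bar o^2}.\tag{14}$$

Put $R^2=\|o\|^2/K$ and $q=p/(1-p)$. We use $\sum_{i\le j}i^{-p}\sim j^{1-p}/(1-p)$ and $\sum_{j\le K}j^{-2p}\sim K^{1-2p}/(1-2p)$. As $K\to\infty$,

$$\frac U{R^2}\to\frac1{(1-p)^2}=(1+q)^2,\qquad\frac{\bar o^2}{R^2}\to\frac{1-2p}{(1-p)^2}=1-q^2,\qquad \frac{V(o)}{R^2}\to q^2.$$

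So (14) tends to the value $F(q)$ in (11). The parameter $q$ ranges over $[0,1)$, where the supremum of $F$ is $\rho^*$. ∎

### G. Proof of Theorem 7

Let $c=1$, $K=2n+1$ and $g=1/(1+2\zeta)$. Use the following queues.

| Queues | Weight | Initial length | Arrival per slot |
|---|---|---|---|
| One reservoir | $n^{-1/4}$ | $n^2$ | $0$ |
| Group $G$, of size $n$ | $1$ | $0$ | $1/n$ |
| Group $H$, of size $n$ | $n^3$ | $g/n^2$ | $0$ |

Consider the policy that serves the reservoir for $n^2$ slots and then serves $G$ evenly. From then on its weighted lengths are $0$, $n$ and $gn$ in the three rows. Since $(1+g)/(2+2\zeta)=g$, as $n\to\infty$,

$$\Psi(w\circ L'_t)=(1+o(1))\,n^3\Big(1+g^2-\frac{(1+g)^2}{2(1+\zeta)}\Big)=(1+o(1))\,n^3(1-g).$$

Now consider the greedy policy in slot 1. Group $H$ holds less than one unit of work, and $G$ is empty. So if $\theta_1>0$, the reservoir is served, and (6) gives $\theta_1\le n^{3/2}$. Let $Y$ be the largest weighted length left in $H$. If $Y>0$, then (7) gives

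$$Y\le\theta_1n^{-3}+\frac{n^{7/4}+1+nY}{2n}.$$

Thus $Y\le n^{3/4}+3$, and the queues in $H$ never grow afterwards. The reservoir and $G$ together always hold at least $n^2$ units, since their arrivals equal the capacity.

Let $d$ have entries $n^{1/4}$, $1$ and $-g$ in the three rows. Uniformly in $t\ge1$, we have $\langle d,w\circ L_t\rangle\ge(1-o(1))n^2$. Moreover,

$$d^TQ^{-1}d=(1+o(1))\,n\Big(1+g^2+\frac{(1-g)^2}{2\zeta}\Big)=(1+o(1))\,n(1+g).$$

Cauchy–Schwarz gives $\Psi(w\circ L_t)\ge(1-o(1))\,n^3/(1+g)$. The long-run ratio of the two losses is therefore at least $(1-o(1))/(1-g^2)$. Finally, $1/(1-g^2)=\rho_W/4$. ∎

## VIII. Conclusion

With fixed weights, the benchmark of the QLBF model has worst-case competitive ratio exactly $4+4/(K\xi)$, where the worst case is over all systems with the given value of $K\xi$. The upper bound carries over to QLBF-UCB. Water-filling needs no learning and has a strictly smaller worst-case ratio, which is optimal for equal weights.

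Two constants remain open. For arbitrary weights, the optimal online ratio lies in $[\rho^*,\rho_W]$, an interval of length at most $1/3$. Under i.i.d. arrivals, the worst-case ratio of the greedy policy lies in $[\rho_W/4,\rho_G]$.

## References

[1] X. Wang, H. Xie, and J. C. S. Lui, "Analyzing queueing problems via bandits with linear reward & nonlinear workload fairness," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2023.3276158.

[2] A. Bar-Noy, A. Freund, S. Landa, and J. Naor, "Competitive on-line switching policies," *Algorithmica*, vol. 36, 2003.

[3] R. Fleischer and H. Koga, "Balanced scheduling toward loss-free packet queuing and delay fairness," *Algorithmica*, vol. 38, 2004.

[4] M. A. Bender, M. Farach-Colton, and W. Kuszmaul, "Achieving optimal backlog in multi-processor cup games," in *Proc. ACM Symp. Theory Comput.*, 2019.

[5] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter, "Load balancing in the $L_p$ norm," in *Proc. IEEE Symp. Found. Comput. Sci.*, 1995.

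[6] S. Borst and D. Kashaev, "Improved online load balancing in the two-norm," 2025, *arXiv:2511.03345*.

[7] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg, "Water-filling is universally minimax optimal," 2026, *arXiv:2603.26893*.

[8] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg, "Majorization minimax optimality: A new analysis paradigm for online resource allocation," 2026, *arXiv:2612.04735*.

[9] J. A. Van Mieghem, "Dynamic scheduling with convex delay costs: The generalized $c\mu$ rule," *Ann. Appl. Probab.*, vol. 5, 1995.

[10] A. L. Stolyar, "MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic," *Ann. Appl. Probab.*, vol. 14, 2004.

[11] K. Ross and N. Bambos, "Projective cone scheduling (PCS) algorithms for packet switches of maximal throughput," *IEEE/ACM Trans. Netw.*, vol. 17, 2009.

[12] C. W. Chan, M. Armony, and N. Bambos, "Fairness in overloaded parallel queues," 2010, *arXiv:1011.1237*.

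[13] Y. Liu, V. Y. F. Tan, and Y. Xu, "Finite-time minimax bounds and an optimal Lyapunov policy in queueing control," 2025, *arXiv:2506.18278*.

[14] J. L. Doob, *Stochastic Processes*. New York, NY, USA: Wiley, 1953.

[15] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*. Cambridge, U.K.: Cambridge Univ. Press, 1934.

[16] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. Adv. Neural Inf. Process. Syst.*, 2011.
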